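# The Price of Nonnegative Weights in Spatial Confounding Adjustment: Exact Bias Exponents for Eigenvector Balancing on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Woodward, Dominici and Zubizarreta (2025) adjust for unmeasured spatial confounding by choosing nonnegative control weights that balance the leading eigenvectors of a spatial covariance matrix. We determine how far this strategy can go. We take $n$ sites on a periodic planar grid, independent treatments with a continuous propensity score in $(0,1)$, and the $J=o(n)$ leading eigenvectors of a conditional autoregressive or Matérn model. Bias is conditional on the treatments and maximized over standardized confounders in the span of these eigenvectors.

We identify a constant $c>0$ such that, once $J$ exceeds $cn/\log n$ by a fixed factor, the smallest bias of any nonnegative weights is $\exp\{-(c+o_P(1))\,n/(2J)\}$. For $J\sim tn/\log n$ in a linear outcome model, the best root mean squared error with nonnegative, outcome-free weights is $n^{-\min(1,c/t)/2+o_P(1)}$. The spatial weighting estimator comes arbitrarily close to this exponent, while signed weights attain $n^{-1/2+o(1)}$ for every $t$.

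The constant solves an extremal problem for band-limited functions. For a constant treatment probability $p\to0$, it is asymptotic to $\frac14p\log^2(1/p)$. We also prove a coarser obstruction to exact balance on irregular maps with quadratic volume growth.

## 1 Introduction

### 1.1 Balancing latent spatial covariates

Woodward, Dominici and Zubizarreta (2025), henceforth WDZ, show that spatial regression softly balances the eigenvectors of its error covariance, often with some negative weights. Their spatial weighting estimator balances $J$ leading eigenvectors explicitly, up to chosen tolerances. It uses nonnegative weights, so that the estimate is sample bounded (Robins et al., 2007).

Their bias bound (Proposition G.1) improves when eigenvectors are added and when tolerances are tightened. It takes for granted that weights meeting the constraints exist. We ask how much imbalance must remain when $J$ is large, and how much of it is caused by the sign constraint.

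### 1.2 Balancing weights and extrapolation

Gilbert et al. (2025), Datta and Stein (2025) and Huang (2026) study when an effect can be recovered under spatial confounding. We work in a setting where it can be recovered at nearly the parametric rate, and isolate the cost of nonnegativity.

For a fixed number of covariates, overlap guarantees that positive balancing weights eventually exist (Zhao and Percival, 2017). Zubizarreta (2015) and Wang and Zubizarreta (2020) develop approximate balance. Some covariate means can be matched only with negative weights (Chattopadhyay and Zubizarreta, 2023), which is one motivation for augmented estimators (Ben-Michael et al., 2021).

The closest mathematical work concerns positive cubature, in which weighted nodes reproduce an integral exactly on a $J$-dimensional space. On the sphere, sufficiently dense nodes support such a rule (Mhaskar et al., 2001), and sign-constrained polynomials limit the gaps between nodes (Yudin, 1995). Migliorati and Nobile (2018) and Hayakawa et al. (2021) give general bounds for random nodes, and Neumayer et al. (2026) construct positive rules from order $J\log J$ random nodes.

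The scale $J\asymp n/\log n$ is therefore expected for exact balance. Our subject is what happens beyond it, where exact balance fails and the size of the failure determines the statistical error. Our target is also the random treated mean, whose fluctuations enter the leading constant. To our knowledge, the exponents below have not been obtained before.

### 1.3 Contribution and outline

We make three contributions. First, for the grid model of Section 2, we prove lower and upper bounds on worst-case bias with the same constant in the exponent. We deduce how many eigenvectors can be balanced at a polynomially small tolerance (Section 3). Second, in the same model, we show that the WDZ estimator is essentially optimal among nonnegative weightings, and that signed weights can beat all of them by a power of $n$ (Section 4). Third, we give an obstruction to exact balance on irregular maps (Section 5). Sections 6 and 7 discuss implications and limitations. Proofs are in the Supplementary Materials.

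## 2 Eigenvector balancing on a grid

### 2.1 Sites, treatments and eigenvectors

The sites $s_1,\dots,s_n$ form an $N\times N$ grid on the unit torus, with $n=N^2$. Let $Z_i\in\{0,1\}$ be the treatment and $n_t=\sum_iZ_i$. We write "whp" for "with probability tending to one".

**Assumption 2.1 (Assignment).** The $Z_i$ are independent with $\mathbb P(Z_i=1)=e(s_i)$, for a fixed continuous function $e$ from the torus to $(0,1)$.

For a stationary covariance matrix, we take as eigenvectors the real Fourier vectors $v_0=\mathbf 1,v_1,\dots,v_{n-1}$, with the nonconstant ones listed by decreasing eigenvalue. They are scaled to have norm one in $\|g\|_n^2=n^{-1}\sum_ig_i^2$, so their entries are at most $\sqrt2$ in absolute value. Each has a frequency $k\in\mathbb Z^2\cap(-N/2,N/2]^2$.

**Assumption 2.2 (Low frequencies first).** Let $\varepsilon>0$, and let $R\to\infty$ with $R=o(N)$. For large $N$, all frequencies with $|k|\le R$ precede all frequencies with $|k|\ge(1+\varepsilon)R$.

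The intrinsic conditional autoregressive (CAR) model with four neighbors satisfies this assumption, because its precision eigenvalues are $4\sin^2(\pi k_1/N)+4\sin^2(\pi k_2/N)$. So does every fixed periodized Matérn covariance, whose eigenvalues are proportional to $(\kappa^2+|k|^2)^{-\nu-1}+O(N^{-2\nu-2})$.

### 2.2 Weights and imbalance

Let $V_J=\operatorname{span}(v_0,\dots,v_J)$, and let $\mathcal W$ be the set of nonnegative control weights that sum to one. The imbalance of a vector $g$ is
$$\Delta(w,g)=\frac1{n_t}\sum_{Z_i=1}g_i-\sum_{Z_i=0}w_ig_i .$$
The spatial weighting estimator with tolerance $\delta$ minimizes $\sum w_i^2$ over $\mathcal W$, subject to $|\Delta(w,v_j)|\le\delta$ for $j\le J$. Define
$$B(w)=\max_{U\in V_J,\ \|U\|_n\le1}|\Delta(w,U)|,\qquad B_J=\min_{w\in\mathcal W}B(w),\qquad \delta_J=\min_{w\in\mathcal W}\max_{j\le J}|\Delta(w,v_j)| .$$
Thus $B(w)$ is the largest conditional bias from a standardized additive confounder in $V_J$, and $\delta_J$ is the smallest feasible tolerance. Orthonormality gives $\delta_J\ge B_J/\sqrt J$.

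We omit measured covariates. Adding them, or adding eigenvectors of other matrices, can only increase $B_J$ and $\delta_J$.

## 3 The unavoidable bias of nonnegative weights

### 3.1 The cost of a local obstruction

Random effects give a simple preview. Take $J$ clusters of size $m=n/J$ and a constant treatment probability $p$. An expected fraction $p^m$ of the clusters contains no control. The standardized indicator of these clusters has imbalance at least the square root of their fraction, whatever the weights.

For Fourier eigenvectors, the obstruction is a function in $V_J$ that is nonpositive at every control but has positive treated mean. It needs a patch without controls where it is positive. It is also helped by a shortage of treated sites where it is negative. We now define the cost of the least unlikely such pattern.

Let $\mathcal B_\omega$ be the set of real, continuous, integrable functions on $\mathbb R^2$ whose Fourier transform $\int f(x)\exp(-i\xi\cdot x)\,dx$ vanishes for $|\xi|>\omega$. Put $\omega_0=2\sqrt\pi$, which corresponds to one eigenvector per unit area.

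A *profile* is a measurable $q:\mathbb R^2\to[0,1]$, representing a local treated fraction. Its cost is
$$I_p(q)=\int\mathrm{kl}(q(x),p)\,dx,\qquad \mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
Call $(f,q)$ *compatible* if $q=1$ wherever $f>0$. Define
$$c(p)=\inf\Big\{I_p(q):\ f\in\mathcal B_{\omega_0},\ (f,q)\text{ compatible},\ \int qf>0\Big\},\qquad c_e=\inf_sc(e(s)).$$

**Proposition 3.1 (Size of the constant).** *Let $j_0\approx2.405$ be the first positive zero of the Bessel function of order zero. For $0<p<1$,*
$$\frac p3\min\{\log(1/p),\ \mathrm{kl}(p/2,p)\}\le c(p)\le j_0^2\log(1/p).$$
*In particular, $0<c_e<\infty$ under Assumption 2.1. As $p\to0$,*
$$c(p)=(1+o(1))\,\tfrac14\,p\log^2(1/p).$$

### 3.2 The exact exponent

**Proposition 3.2 (Unavoidable bias).** *Suppose that Assumptions 2.1 and 2.2 hold, $J\to\infty$ and $m=n/J\to\infty$.*

*(a) If $\limsup c_em/\log n<1$, then*
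$$B_J=\exp\{-(c_e+o_P(1))\,m/2\}.$$

*(b) For each $c'\in(0,c_e)$ there is a constant $K$ such that, whp, each of the following is satisfied by some $w\in\mathcal W$ with $\max_iw_i\le K/n$:*
$$B(w)\le\exp(-c'm/2),\qquad \max_{j\le J}|\Delta(w,v_j)|\le\sqrt{\frac{\log J}J}\,\exp(-c'm/2).$$

*(c) If $\liminf c_em/\log n>1$, there is a constant $K$ such that, whp, some $w\in\mathcal W$ with $\max_iw_i\le K/n$ has $B(w)=0$.*

The lower bound in (a) comes from a single confounder that defeats every $w\in\mathcal W$. Changing the dispersion measure in the objective therefore cannot help. By (b), neither can very large positive weights, since weights of order $1/n$ already come arbitrarily close to the exponent.

### 3.3 Feasible tolerances

Let $J^*(\delta)$ be the largest $J$ for which the spatial weighting program is feasible at tolerance $\delta$.

**Corollary 3.3.** *Under Assumptions 2.1 and 2.2, for each $a>1/2$,*
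$$J^*(n^{-a})=(1+o_P(1))\,\frac{c_e}{\min\{1,\,2a-1\}}\,\frac n{\log n}.$$
*For each $a<1/2$, $J^*(n^{-a})=n-1$ whp.*

Relaxing exact balance to a tolerance of $1/n$ thus gains nothing to first order, while a tolerance of $n^{-3/4}$ doubles the number of eigenvectors. Loose tolerances are feasible whp, but small imbalances then accumulate across eigenvectors, and Proposition 3.2(a) still applies.

## 4 Comparison with signed weights

Suppose that $Y_i=\tau Z_i+U_i+\epsilon_i$. Given $(Z,U)$, let the errors be uncorrelated with mean zero and fixed variance $\sigma^2>0$. For control weights computed without outcomes, the estimator is $\hat\tau_w=\Delta(w,Y)$. Its largest conditional root mean squared error over $U\in V_J$ with $\|U\|_n\le1$ is
$$R(w)=\Big\{B(w)^2+\sigma^2\Big(\frac1{n_t}+\sum_{Z_i=0}w_i^2\Big)\Big\}^{1/2}.$$

**Proposition 4.1 (The price of nonnegativity).** *Suppose that Assumptions 2.1 and 2.2 hold.*

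*(a) Let $J\sim tn/\log n$ for fixed $t>0$, and put $\vartheta=\min\{1,c_e/t\}$. Then*
$$\min_{w\in\mathcal W}R(w)=n^{-\vartheta/2+o_P(1)}.$$
*For every $\varepsilon>0$, whp the spatial weighting program with tolerance $n^{-(1+\vartheta)/2+\varepsilon}$ is feasible and has $R(w)=O(n^{-\vartheta/2+\varepsilon})$.*

*(b) If $J=o(n)$ and $J\log n/n\to\infty$, then $\min_{w\in\mathcal W}R(w)=n^{-o_P(1)}$.*

*(c) If $J\to\infty$ and $J=o(n)$, then whp there are real control weights summing to one with $B(w)=0$ and $R(w)\le n^{-1/2+o(1)}$.*

For example, at $J\sim2c_en/\log n$ the best nonnegative weights have error $n^{-1/4+o_P(1)}$. At $J\sim n/\sqrt{\log n}$ they achieve no polynomial rate. Signed weights are nearly parametric in both cases, so the loss is due to the sign constraint.

## 5 Irregular maps

The sharp constant relies on Fourier structure, but the obstruction does not. Consider a connected adjacency graph on $n$ sites, with Laplacian $\Lambda$. The leading CAR eigenvectors are those with the smallest eigenvalues of $\Lambda$.

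**Proposition 5.1.** *Suppose that every graph ball of radius $r\ge1$ has at most $Ar^2$ sites.*

*(a) Let $0<\mu\le1/2$. If some $w\in\mathcal W$ exactly balances all eigenvectors of $\Lambda$ with eigenvalue at most $\mu$, then every site is within distance $C\mu^{-1/2}\log(1/\mu)$ of a control. Here $C$ depends only on $A$.*

*(b) Suppose also that $\Lambda$ has at most $1+An\mu$ eigenvalues in $[0,\mu]$ for every $\mu>0$. Let sites be treated independently with probabilities at least $p_0\in(0,1)$, where $A$ and $p_0$ are fixed. Then, whp, weights in $\mathcal W$ can exactly balance only $O(n(\log\log n)^2/\log n)$ leading eigenvectors.*

## 6 Practical considerations

The following points are asymptotic and concern the grid model.

First, a large effective sample size does not certify adequate balance. Proposition 3.2(c) gives exact balance with effective sample size of order $n$ at any fixed fraction of $c_en/\log n$ below one. Beyond that point the effective sample size can remain of order $n$ while bias dominates. It is therefore useful to report $B(w)$, the Euclidean norm of the eigenvector imbalances, next to the standard error.

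Second, additional controls help slowly when treatment is rare. For a small constant treatment probability $p$, worst-case bias starts to dominate at about $n_t\log^2(n/n_t)/(4\log n)$ eigenvectors. The size of the treated group governs this number.

Third, infeasibility need not indicate a failure of positivity. All of our lower bounds hold in a Bernoulli randomized experiment.

## 7 Discussion

On the grid, and for the criterion $R$, no sample-bounded weighting improves on a suitably tuned WDZ estimator by a power of $n$. Signed weights do so once $J$ exceeds $c_en/\log n$ by a fixed factor.

These statements concern the worst confounder given the realized treatments. This is the benchmark for bounds that, like those of WDZ, hold conditionally for every $(Z,U)$. The least favorable confounder depends on $Z$, and we do not claim the same bias for a confounder fixed in advance.

Two questions remain open. We have no closed form for $c(p)$ at a fixed $p$. On irregular maps, we have shown an obstruction to exact balance but have not determined the bias exponent.

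---

# Supplementary Materials

Throughout, $|E|$ is Lebesgue measure, $f_\pm=\max(\pm f,0)$, and the spectrum of a function is the support of its Fourier transform. Constants $C$ may change from line to line. We use Bernstein's inequality: if the spectrum lies in the disc of radius $\omega$, a directional derivative multiplies the $L^\infty$ or $L^2$ norm by at most $\omega$.

## A Band-limited functions and proof of Proposition 3.1

For $0<\varepsilon\le1$, fix a nonnegative Schwartz function $\Phi\in\mathcal B_\varepsilon$ with $\Phi(0)>0$ and $\int\Phi=1$. A normalized square of the Fourier transform of a small even bump will do. Poisson summation gives $\sum_{z\in\mathbb Z^2}\Phi(x-z)=1$.

Put $\psi(x)=(1+|x|)^{-3}$ and $\Psi=\Phi*\psi$. Since $\psi(x)\psi(y)\le\psi(x\pm y)$, we have $C^{-1}\psi\le\Psi\le C\psi$. Also $\Psi\in\mathcal B_\varepsilon$.

For a compatible pair $(f,q)$, let $X=\{q=1\}\cup\{q<p/2\}$. Outside $X$ we have $f\le0$ and $q\ge p/2$. Therefore
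$$\int qf\le\tfrac32|X|\,\|f\|_\infty-\tfrac p2\|f\|_1,\qquad I_p(q)\ge|X|\min\{\log(1/p),\mathrm{kl}(p/2,p)\}.\tag{1}$$

**Lemma A.1.** *If $0\ne f\in\mathcal B_{\omega_0}$ and $0<t<1$, then $|\{|f|>t\|f\|_\infty\}|\ge\frac14\log^2(1/t)$.*

*Proof.* We use Theorem 1.1 of Tikhonov and Yuditskii (2018). It states that a trigonometric polynomial of degree at most $k$, bounded in modulus by one outside a subset of $[0,2\pi)$ of measure $s<2\pi$, is bounded everywhere by $T_{2k}(\sec(s/4))$. Here $T_{2k}$ is the Chebyshev polynomial.

Let $u$ be a bounded continuous function on $\mathbb R$ with spectrum in $[-\omega_0,\omega_0]$, and suppose that $|\{|u|>1\}|=\ell<\infty$. With $\operatorname{sinc}x=\sin x/x$, form the classical Levitan periodization
$$u_T(x)=\sum_{j\in\mathbb Z}u(x+2\pi Tj)\operatorname{sinc}^2\Big(\frac x{2T}+\pi j\Big).$$
This is a trigonometric polynomial in $x/T$ of degree at most $\omega_0T+1$, and $u_T(0)=u(0)$. The squared sinc factors sum to one, so $|u_T|\le1$ outside a set of measure $\ell$ in each period. Apply the cited theorem with $s=\ell/T$ and let $T\to\infty$. This gives $|u(0)|\le\cosh(\omega_0\ell/2)\le\exp(\omega_0\ell/2)$.

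Now restrict $f/(t\|f\|_\infty)$ to any line through a maximizer of $|f|$. The set $\{|f|>t\|f\|_\infty\}$ meets this line in length at least $2\rho$, where $\rho=\log(1/t)/\omega_0$. Integrating in polar coordinates shows that its area is at least $\pi\rho^2$. ∎

### Proof of Proposition 3.1

*General bounds.* Fourier inversion gives $\|f\|_\infty\le\|f\|_1$ on $\mathcal B_{\omega_0}$. By (1), $\int qf>0$ forces $|X|>p/3$, which proves the lower bound.

For the upper bound we use a construction in the manner of Yudin (1995). Let $u$ be smooth, real, even and supported in the disc of radius $\omega_0/2$. Put $f=(r^2-|x|^2)\hat u^2\in\mathcal B_{\omega_0}$. By Plancherel, $\int f>0$ whenever $r^2>\|\nabla u\|_2^2/\|u\|_2^2$. The infimum of this ratio is the first Dirichlet eigenvalue of the disc, $(2j_0/\omega_0)^2=j_0^2/\pi$. Take $q=1$ on $|x|<r$ and $q=p$ elsewhere. Then $\int qf\ge\int f>0$ and $I_p(q)=\pi r^2\log(1/p)$.

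*Upper bound as $p\to0$.* Write $\lambda=\log(1/p)$ and $s=\omega_0-\varepsilon$. For $r\ge1$, let
$$f(x)=(p-|x|^2)\cos^2\Big(\frac s2\sqrt{|x|^2-r^2}\Big)\Phi(x).$$
The squared cosine is entire, bounded on $\mathbb R^2$, and of exponential type $s$. Hence $f\in\mathcal B_{\omega_0}$ by the Paley–Wiener theorem.

Take $q=1$ on $|x|<\sqrt p$, $q=0$ on $\sqrt p\le|x|\le r$, and $q=p$ elsewhere. For $|x|<r$ the cosine is a hyperbolic cosine. Thus, for small $p$ and with $C$ independent of $p$ and $r$,
$$\int f_+\ge C^{-1}p^2\exp(sr),\qquad \int qf_-\le p\int|x|^2\Phi\le Cp.$$
So $\int qf>0$ for some $r=\lambda/s+O(1)$. The cost is at most
$$\pi p\lambda-\pi r^2\log(1-p)=(1+o(1))\pi p\lambda^2/s^2.$$
Let $\varepsilon\to0$ and use $\pi/\omega_0^2=1/4$.

*Lower bound as $p\to0$.* Take a compatible pair with $\int qf>0$ and $\|f\|_\infty=1$. We may assume $I_p(q)\le p\lambda^2$. Then $P=\{f>0\}$ has $|P|\le p\lambda$.

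Let $b=\max f$. By Bernstein's inequality, $f(x)\ge b-\omega_0^2|x-x_0|^2/2$ at a maximizer $x_0$, so $|P|\ge b/2$. It follows that
$$\int qf_-<\int f_+\le b|P|\le2p^2\lambda^2.$$
The set $E=\{f<-p\lambda^2\}$ therefore has $\int_Eq\le2p$. It has finite measure, and Lemma A.1 gives $|E|\ge(1-o(1))\lambda^2/4$. Hence the mean $\bar q$ of $q$ on $E$ is $o(p)$, uniformly over the pairs considered. By Jensen's inequality,
$$I_p(q)\ge|E|\,\mathrm{kl}(\bar q,p)\ge|E|\{p-\bar q+\bar q\log(\bar q/p)\}\ge(1-o(1))\,p\lambda^2/4.\qquad∎$$

### Two further lemmas

The first lemma says that a profile costing less than $c_e$ fails to be an obstruction by a uniform margin.

**Lemma A.2.** *For $0<c_2<c_e$, there are $\omega>\omega_0$ and $\eta\in(0,1)$ with the following property. If $p$ is in the range of $e$, $f\in\mathcal B_\omega$, $(f,q)$ is compatible and $I_p(q)\le c_2$, then $\int qf\le-\eta\|f\|_1$.*

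*Proof.* Choose $\omega$ with $c_3=(\omega/\omega_0)^2c_2<c_e$. After a dilation, we may assume $f\in\mathcal B_{\omega_0}$ and $I_p(q)\le c_3$. The range of $e$ is compact, so (1) gives $|X|\le A$ for a constant $A$.

If $\|f\|_\infty\le p\|f\|_1/(6A)$, then (1) gives $\int qf\le-p\|f\|_1/4$.

Otherwise, choose $t\in(0,1)$ with $\frac14\log^2(1/t)=A+1$. Choose $\theta\in(0,1]$ with $\theta\,\mathrm{kl}(0,p)<c_e-c_3$ throughout the range of $e$. By Lemma A.1, there is a set $E$ of measure $\theta$, disjoint from $X$, on which $f<-t\|f\|_\infty$. Let $q'$ equal zero on $E$ and $q$ elsewhere. Then $(f,q')$ is compatible and $I_p(q')<c(p)$, so $\int q'f\le0$. Hence
$$\int qf\le\int_Eqf\le-\frac p2\theta t\|f\|_\infty\le-\frac{p^2\theta t}{12A}\|f\|_1.\qquad∎$$

The second lemma passes between profiles and treatment vectors. Let $\mathcal F$ be the set of $C^1$ functions with $|f|\le\psi^2$ and $|\nabla f|\le1$. Every $f\in\mathcal F$ has $\|f\|_1<1$.

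**Lemma A.3.** *For $\beta\in(0,1)$ there are positive integers $r,b$ and numbers $\kappa,h_0>0$ with the following properties. Cut $W=[-r,r)^2$ into square cells of side $1/b$, and let $f\in\mathcal F$.*

*(i) The set $\{f>\beta\Psi\}$ lies in $W$, and $f\ge\kappa$ on every cell that meets it.*

*(ii) Let $h\le h_0$, and let $Z_x\in\{0,1\}$ be indexed by a translate of $h\mathbb Z^2$. If the means of $Z$ and of a profile $q$ differ by at most $\beta$ on each cell, then $|h^2\sum_xZ_xf(x)-\int qf|\le C\beta$, for an absolute constant $C$.*

*Proof.* Choose $r$ so that $\psi^2\le\beta\Psi$ outside $W$. Enlarge it so that $\int_{W^c}\psi^2$ and $h^2\sum_{x\notin W}\psi^2(x)$ are at most $\beta$, uniformly over translates and $h\le1$. Put $\kappa=\frac\beta2\inf_W\Psi$. Choose $b$ with $\sqrt2/b\le\min\{\kappa,\beta/|W|\}$. The gradient bound gives (i).

For (ii), discard $W^c$ and replace $f$ on each cell by its value at the center. Both steps cost $O(\beta)$. If $n_Q$ is the number of lattice points in a cell $Q$, then $h^2n_Q\to|Q|$ uniformly as $h\to0$. The remaining difference is at most $\beta(\|f\|_1+\beta)+o(1)$. ∎

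## B Proofs of Proposition 3.2 and Corollary 3.3

Rescale the torus to side $L=\lceil\sqrt J\rceil$, and rescale $e$ with it. The grid spacing becomes $h=L/N$, with $h^{-2}\sim m$. Extend $Z$ periodically to $h\mathbb Z^2$.

Let $\mathcal T_\omega$ be the real $L$-periodic trigonometric polynomials with angular frequencies $|2\pi k/L|\le\omega$. A disc of radius $R$ contains $(1+o(1))\pi R^2$ lattice points. So Assumption 2.2 gives, for each $\varepsilon>0$ and large $n$,
$$\mathcal T_{\omega_0-\varepsilon}\subset V_J\subset\mathcal T_{\omega_0+\varepsilon}.\tag2$$
Since $L=o(N)$, Parseval's identity gives $\int_{[0,L)^2}g^2=L^2\|g\|_n^2$ on $V_J$. We also use the standard bounds
$$\frac{\exp\{-\nu\,\mathrm{kl}(k/\nu,p)\}}{\nu+1}\le\mathbb P\{\mathrm{Bin}(\nu,p)=k\}\le\exp\{-\nu\,\mathrm{kl}(k/\nu,p)\}.\tag3$$

### B.1 The lower bound in part (a)

*Step 1: a robust obstruction.* Fix $\zeta>0$. Choose a location $s_0$, with $p=e(s_0)$, and a compatible pair with $f\in\mathcal B_{\omega_0}$, $\int qf>0$ and $I_p(q)<c_e+\zeta$.

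A slight dilation preserves both inequalities and gives $f\in\mathcal B_{\omega_0-2\varepsilon}$ for some $\varepsilon\in(0,1]$. Multiply $f$ by $\Phi(tx)$ with $t\in(0,1)$ small. This preserves compatibility and, by dominated convergence, positivity of the integral. After multiplying by a positive constant, we have
$$f\in\mathcal F\cap\mathcal B_{\omega_0-\varepsilon},\qquad\gamma:=\int qf>0.$$
Put $F=f-\beta\Psi\in\mathcal B_{\omega_0-\varepsilon}$, and take the cells of Lemma A.3. Let $q_Q$ be the mean of $q$ on $Q$.

For $z\in\mathbb Z^2$, let $E_z$ be the event that every translated cell $z+Q$ has exactly $\lceil q_Qn_Q\rceil$ treated sites among its $n_Q$ sites. A cell meeting $\{F>0\}$ has $f>0$ throughout, so $q_Q=1$. Hence, for a small fixed $\beta$ and large $n$, Lemma A.3 shows that on $E_z$,
$$F(x-z)\le0\ \text{ at every control }x\in h\mathbb Z^2,\qquad h^2\sum_{x\in h\mathbb Z^2}Z_xF(x-z)\ge\gamma/2.\tag4$$

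*Step 2: counting obstructions.* If all treatment probabilities in $z+W$ were $p$, then (3) and Jensen's inequality would give $\mathbb P(E_z)\ge\exp\{-(c_e+\zeta+o(1))m\}$. A window has $O(m)$ sites. By continuity of $e$, in a small fixed neighborhood of $s_0$ on the original torus, the likelihood ratio to this constant-probability law is at least $\exp(-\zeta m/2)$.

That neighborhood contains at least $L^2/C$ disjoint windows $z+W$. Let $\mathcal Z$ be the set of their centers at which $E_z$ occurs. Then $\#\mathcal Z$ is a sum of independent indicators, with mean at least $C^{-1}L^2\exp\{-(c_e+2\zeta)m\}$. Under the hypothesis of (a), this mean diverges when $\zeta$ is small. By Chebyshev's inequality, $\#\mathcal Z$ is at least half its mean whp.

*Step 3: the confounder.* Define
$$G(x)=\sum_{z\in\mathcal Z}\sum_{k\in\mathbb Z^2}F(x-z+Lk).$$
Its Fourier coefficients vanish for angular frequencies beyond $\omega_0-\varepsilon$, so $G\in V_J$ by (2). Since $|F|\le C\psi$, we have $|G|\le C$ and $h^2\sum_i|G_i|\le C\,\#\mathcal Z$. Therefore $\|G\|_n^2\le C\,\#\mathcal Z/L^2$.

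By (4), $G\le0$ at every control, and its treated mean is at least $\gamma\,\#\mathcal Z/(2h^2n_t)\ge\gamma\,\#\mathcal Z/(2L^2)$. So whp, for every $w\in\mathcal W$,
$$\Delta\big(w,G/\|G\|_n\big)\ge C^{-1}\sqrt{\#\mathcal Z/L^2}\ge C^{-1}\exp\{-(c_e+2\zeta)m/2\}.$$
Since $\zeta$ is arbitrary, the lower bound follows. The upper bound in (a) is contained in (b).

### B.2 Parts (b) and (c)

We bound a dual functional window by window, and then apply the minimax theorem. Fix $c'<c_1<c_2<c_e$, and take $\omega,\eta$ from Lemma A.2. Define $\Phi,\Psi$ with $\varepsilon=\min\{1,(\omega-\omega_0)/2\}$. Below, $z$ ranges over $\{0,\dots,L-1\}^2$.

*Step 1: localization.* For nonzero $g\in V_J$, put
$$f_z(x)=g(z+x)\Phi(x),\qquad M_z=C_0\int|g(z+u)|\psi(u)\,du.$$
By (2), $f_z\in\mathcal B_\omega$, and $g=g*\chi$ for a fixed Schwartz function $\chi$. Since $\psi(x)|\chi(x-u)|\le C\psi(u)$, we have the Peetre-type bound
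$$|g(z+x)|\psi(x)\le C\int|g(z+u)|\psi(u)\,du.$$
Together with the decay of $\Phi$ and Bernstein's inequality, this lets us fix $C_0$ so that $f_z/M_z\in\mathcal F$. Summing translates of $\psi$ and $\Phi$, and using Cauchy–Schwarz for the second bound, gives
$$\sum_zM_z\le C_2\int_{[0,L)^2}|g|=C_2\sum_z\|f_z\|_1,\qquad\sum_zM_z^2\le CL^2\|g\|_n^2.\tag5$$

*Step 2: bad windows.* Take the cells of Lemma A.3, for a $\beta$ to be fixed in Step 4. Let $\bar Z_{z+Q}$ be the treated fraction in $z+Q$. Call $z$ *bad* if
$$\sum_Q|Q|\,\mathrm{kl}\big(\bar Z_{z+Q},e(z)\big)>c_1,$$
and let $\xi_z$ be the indicator of this event. It does not depend on $g$.

There are $\exp(o(m))$ possible vectors of cell counts. By uniform continuity, replacing the treatment probabilities in the window by $e(z)$ changes any probability by a factor $\exp(o(m))$. Thus (3) gives
$$\pi_n:=\max_z\mathbb E\xi_z\le\exp\{-(c_1-o(1))m\}.\tag6$$

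*Step 3: a local inequality.* For $K_0>0$, put
$$A_z=h^2\sum_{x\in h\mathbb Z^2}\big\{Z_xf_z(x-z)-K_0(1-Z_x)f_z(x-z)_+\big\}.$$
Always $A_z\le CM_z$. We claim that, for a large fixed $K_0$ and large $n$, every $z$ that is not bad satisfies
$$A_z\le-\eta\|f_z\|_1+C_1\beta M_z,\tag7$$
where $C_1$ does not depend on $\beta$.

Write $f=f_z/M_z$, and mark the cells that meet $\{f>\beta\Psi\}$. Choose $\theta\in(0,\beta]$ so that
$$|W|\,|\mathrm{kl}(u,p)-\mathrm{kl}(1,p)|\le c_2-c_1$$
for all $u\in[1-\theta,1]$ and all $p$ in the range of $e$.

Suppose first that some marked cell has control fraction at least $\theta$. Lemma A.3(i) gives $A_z/M_z\le C-K_0\theta\kappa/(2b^2)$. Choose $K_0$ to make this at most $-1$. Since $\eta\|f\|_1<1$, (7) follows.

Otherwise, define $q=1$ on marked cells, $q=\bar Z_{z+Q}$ on the other cells, and $q=e(z)$ outside $W$. Then $I_{e(z)}(q)\le c_2$, and $(f-\beta\Psi,q)$ is compatible. Lemma A.2 yields
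$$\int qf\le-\eta\|f\|_1+2\beta\|\Psi\|_1.$$
Lemma A.3(ii) now gives (7), because the term containing $K_0$ is nonpositive.

*Step 4: duality.* Fix $\beta\le\eta/(2C_1C_2)$, which determines the cells and then $K_0$. Consider unnormalized control weights in the box $0\le w_i\le K_0/n_t$. Since the translates of $\Phi$ sum to one,
$$\Gamma(g):=\min_{w\in\text{box}}\Delta(w,g)=\frac1{n_t}\sum_i\{Z_ig_i-K_0(1-Z_i)(g_i)_+\}=\frac1{h^2n_t}\sum_zA_z.$$
By (5), (7) and $\|f_z\|_1\le M_z$,
$$\sum_zA_z\le C\sum_z\xi_zM_z-\frac\eta{2C_2}\sum_zM_z.$$
Whp $n_t\ge n\min e/2$. On this event, for a constant $\eta_1>0$ and all $g\in V_J$,
$$\Gamma(g)\le\frac C{L^2}\Big[\sum_z(\xi_z-\eta_1)M_z\Big]_+.\tag8$$
For any compact, convex, symmetric $\mathcal G\subset V_J$, the minimax theorem gives
$$\min_{w\in\text{box}}\max_{g\in\mathcal G}|\Delta(w,g)|=\max_{g\in\mathcal G}\Gamma(g).\tag9$$

*Step 5: three applications.* For (c), choose $c_1$ close enough to $c_e$ that $L^2\pi_n\to0$. Then whp no window is bad. By (8) and (9), some $w$ in the box balances all of $V_J$. It sums to one because $\mathbf 1\in V_J$.

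For the first bound in (b), take $\mathcal G=\{\|g\|_n\le1\}$. By (5), (8) and Cauchy–Schwarz, the value in (9) is at most
$$C\Big(L^{-2}\sum_z\xi_z\Big)^{1/2}=O_P(\sqrt{\pi_n}).$$

For the second, take $\mathcal G=\operatorname{conv}\{\pm v_0,\dots,\pm v_J\}$. For large $n$ we have $\pi_n\le\eta_1$, so the sum in (8) is at most
$$C_0\int\psi(u)\sum_z(\xi_z-\mathbb E\xi_z)\,|g(z+u)|\,du.$$
Greedy coloring splits the centers into at most $16r^2$ classes, each with disjoint windows on the torus. Within a class the $\xi_z$ are independent.

Fix a class and $u$, and let $\sigma_z$ be independent random signs. We symmetrize, and then use the Rademacher contraction inequality. It states that applying a 1-Lipschitz function to each coordinate does not increase an expected Rademacher supremum (Ledoux and Talagrand, 1991, Chapter 4). Thus
$$\begin{aligned}\mathbb E\sup_{g\in\mathcal G}\sum_z(\xi_z-\mathbb E\xi_z)|g(z+u)|&\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_z\sigma_z\xi_z|g(z+u)|\\&\le2\,\mathbb E\max_{j\le J}\Big|\sum_z\sigma_z\xi_zv_j(z+u)\Big|\le C\sqrt{L^2\pi_n\log J}.\end{aligned}$$
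The last step is the sub-Gaussian maximal inequality, using $|v_j|\le\sqrt2$. Summing over classes and integrating over $u$ shows that (9) is $O_P(\sqrt{\pi_n\log J/J})$.

*Step 6: normalization.* Let $s=\sum w_i=1-\Delta(w,\mathbf 1)$, and let $\bar g_t$ be the treated mean of $g$. Then
$$\Delta(w/s,g)=\{\Delta(w,g)-\Delta(w,\mathbf 1)\,\bar g_t\}/s.\tag{10}$$
Both choices of $\mathcal G$ contain $\mathbf 1$, so $s\to1$ in probability. On both, $|\bar g_t|\le\sqrt{n/n_t}$. Normalization therefore changes the imbalance bounds and the cap on the weights by constant factors only. By (6) and $c_1>c'$, part (b) follows. ∎

### B.3 Proof of Corollary 3.3

Let $J=\lfloor tn/\log n\rfloor$. If $t<c_e$, then $\delta_J=0$ whp by Proposition 3.2(c). If $t>c_e$, parts (a) and (b), with $\delta_J\ge B_J/\sqrt J$, give
$$\delta_J=n^{-1/2-c_e/(2t)+o_P(1)}.$$
Since $\delta_J$ is nondecreasing in $J$, comparing this exponent with $a$ proves the claim for $a>1/2$.

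For $a<1/2$, take $w_i=e(s_i)/\{n_t(1-e(s_i))\}$. Each $n_t\Delta(w,v_j)$ is a sum of independent, bounded, centered variables. Hoeffding's inequality and a union bound give $\max_{j<n}|\Delta(w,v_j)|=O_P(\sqrt{\log n/n})$. Normalize using (10). ∎

## C Proof of Proposition 4.1

*Parts (a) and (b).* We have $R(w)\ge\max\{B(w),\sigma/\sqrt n\}$. Weights in $\mathcal W$ that are capped by $K/n$ have $\sum w_i^2\le K/n$. The statements about $\min R(w)$ now follow from Proposition 3.2(a) and (b).

For $c'$ close to $c_e$, the second bound in Proposition 3.2(b) supplies capped weights that meet the stated tolerance $\delta$. The spatial weighting solution therefore has $\sum w_i^2\le K/n$ and $B(w)\le\sqrt J\,\delta$, as required.

*Part (c).* We prove a discrete inequality of Logvinenko–Sereda type (compare Kovrijkine, 2001): whp,
$$\sum_ig_i^2\le n^{o(1)}\sum_{Z_i=0}g_i^2\qquad\text{for all }g\in V_J.\tag{11}$$
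Use unit grid spacing. Put $\alpha=(1-\max e)/2$ and $\ell=\lceil\alpha^{-2}\log n\rceil$. Split each grid row into intervals with integer endpoints and lengths in $[\ell,2\ell]$. By Hoeffding's inequality, whp every interval contains at least $\alpha\ell$ controls.

On a row, $g$ is an $N$-periodic trigonometric polynomial $u$ with angular frequencies at most $s=O(\sqrt{J/n})=o(1)$. Its squared $L^2$ norm over a period equals its sum of squares on the row. Let $k=\lceil20(1+s\ell)\rceil$, so that $k=o(\log n)$.

In each interval $I$, choose $k$ controls at least $\alpha\ell/(2k)$ apart. On $I$, the absolute values of their Lagrange basis polynomials sum to at most
$$\sum_{j=1}^k\frac{(4k/\alpha)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(8k/\alpha)^{k-1}}{(k-1)!}\le(22/\alpha)^k.$$
The interpolation remainder is at most $(2\ell)^k\sup_I|u^{(k)}|/k!$. The inequality $|I|\sup_Iy^2\le\int_Iy^2+4\ell\int_I|yy'|$ and Bernstein's inequality give
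$$\sum_I|I|\sup_I|u^{(k)}|^2\le(1+4s\ell)s^{2k}\|u\|_2^2.$$
Combining these bounds,
$$\|u\|_2^2\le4\ell(22/\alpha)^{2k}\sum_{\text{controls in the row}}u_i^2+2(1+4s\ell)\Big\{\frac{(2s\ell)^k}{k!}\Big\}^2\|u\|_2^2.$$
The last coefficient is at most $k9^{-k}\le1/2$. Absorb that term and sum over rows. Since $\ell(22/\alpha)^{2k}=n^{o(1)}$, this proves (11).

By (11), the treated mean is a well-defined linear functional of the restriction of $g\in V_J$ to the controls. Its squared Euclidean norm is at most $n^{o(1)}/n_t$. Its Riesz representer $w$ balances $V_J$ exactly, sums to one because $\mathbf 1\in V_J$, and has $\sum w_i^2\le n^{-1+o(1)}$ whp. ∎

## D Proof of Proposition 5.1

*Part (a).* It suffices to treat $\mu$ below a constant depending on $A$, since the hypothesis is inherited by smaller $\mu$. Degrees are at most $A$, so $P=I-\Lambda/(2A)$ is a symmetric stochastic matrix. Write $d$ for graph distance. The Carne–Varopoulos bound (Carne, 1985) states that $P^t(y,z)\le2\exp\{-d(y,z)^2/(2t)\}$.

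Let $t=\lceil40A\mu^{-1}\log(1/\mu)\rceil$. Take a smooth function $\phi$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. On $[0,2A]$, put
$$\chi(\lambda)=\Big(1-\frac\lambda{2A}\Big)^t\phi(\lambda/\mu),\qquad\rho(\lambda)=\Big(1-\frac\lambda{2A}\Big)^t-\chi(\lambda).$$
The function $\rho$ vanishes below $\mu/2$. So it and its first six derivatives are bounded by $\varepsilon_\mu=Ct^6\mu^{10}$, which is $o(t^{-3})$ as $\mu\to0$.

By Jackson's theorem, $\rho$ is within $C\varepsilon_\mu(1+k)^{-6}$ of a polynomial of degree less than $k$, taken to be zero when $k=0$. A polynomial in $\Lambda$ of degree less than $d(y,z)$ has zero $(y,z)$ entry. Hence
$$|\rho(\Lambda)_{yz}|\le C\varepsilon_\mu(1+d(y,z))^{-6}.$$

Fix a site $x$, with indicator vector $\mathbf 1_x$, and let $v(y)=(1+d(x,y))^{-3}$. Volume growth gives $H:=\sum_yv(y)\le C$, uniformly in $x$. Since $v(z)\le v(y)(1+d(y,z))^3$, we have, entrywise,
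$$|\rho(\Lambda)v|+|\rho(\Lambda)\mathbf 1_x|\le C\varepsilon_\mu v,\qquad P^tv\ge(1+t)^{-3}v.$$

Put $g=\chi(\Lambda)(2H\mathbf 1_x-v)$. It lies in the balanced eigenspace, and $\sum_yg(y)=H>0$ because $\chi(0)=1$. For small $\mu$,
$$g(y)\le4H\exp\{-d(x,y)^2/(2t)\}-\tfrac12(1+t)^{-3}v(y).$$
This is negative once $d(x,y)\ge C\sqrt{t\log t}$, a radius of order $\mu^{-1/2}\log(1/\mu)$. If no control lay within that radius, $g$ would be negative at every control and would have a positive treated sum. This contradicts $\Delta(w,g)=0$.

*Part (b).* Let $r^2=\log n/\{2A\log(1/p_0)\}$. A maximal family of disjoint balls of radius $r$ has at least $n/(4Ar^2)$ members. They are entirely treated independently, each with probability at least $n^{-1/2}$. So whp one of them contains no control.

Take $\mu=C'(\log\log n)^2/\log n$ with $C'$ large. The radius in (a) is then less than $r$, so the eigenvectors with eigenvalue at most $\mu$ cannot all be balanced. There are at most $1+An\mu$ of them, which proves the claim. ∎
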